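\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact convex hulls for a class of complex quadratic programming problems on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Lu, Deng and Liu gave a second-order cone description of the lifted convex hull of two complex variables with modulus bounds and a phase difference constraint. We extend their theorem from a single edge of the constraint graph to stars of any size, with arbitrary bounds and with phase sets that are arbitrary finite unions of intervals. If no modulus is fixed, then stars are the only connected graphs whose hull is second-order cone representable. Using semidefinite constraints, we also describe the hull for all trees on five nodes, and for all graphs on at most four nodes in which the phase differences cannot move continuously on a chordless cycle. This last condition is necessary, both for zero lower bounds and for the interval constraints of power flow problems. In these settings, the joint hull of the complex products and the modulus products has no semidefinite representation of any size when the condition fails.

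\medskip\noindent\textbf{Keywords}\quad Quadratic optimization $\cdot$ Convex hull $\cdot$ Second-order cone programming $\cdot$ Semidefinite representation $\cdot$ Optimal power flow
\end{abstract}

\section{Introduction}

This paper concerns exact convex descriptions for the problem
\begin{equation}\label{CQP}\tag{CQP}
\begin{aligned}
\min~&x^{\dag}Q_0x\\
\textrm{s.t.}~&x^{\dag}Q_kx\le b_k,\quad k=1,\ldots,m,\\
&l_i\le |x_i|\le u_i,\quad i\in V,\\
&\arg(x_i\bar x_j)\in\cA_{ij},\quad \{i,j\}\in\cE.
\end{aligned}
\end{equation}
Here the $Q_k$ are Hermitian, $G=(V,\cE)$ is a graph on $V=\{1,\ldots,n\}$, and $0\le l_i\le u_i<\infty$. Each $\cA_{ij}=-\cA_{ji}$ is a nonempty finite union of compact intervals, which may be single points. Angles are read modulo $2\pi$, and a phase constraint is void when $x_ix_j=0$. Problems of this form arise in waveform design, beamforming and optimal power flow \cite{Chen,Coffrin,Xu}.

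Convex relaxations of \eqref{CQP} work with the lifted variables
\[
R_{ii}=|x_i|^2\quad(i\in V),\qquad R_{ij}=|x_i||x_j|,\quad X_{ij}=x_i\bar x_j\quad(\{i,j\}\in\cE).
\]
Let $\cF$ be the set of all $(R,X)$ obtained from vectors $x$ that satisfy the modulus and phase constraints. Let $\cJ$ be its projection onto the variables $R_{ii}$ and $X_{ij}$. The strongest convex constraints on these variables that the modulus and phase constraints imply are given by $\Conv(\cF)$ and $\Conv(\cJ)$.

Both hulls are known when $G$ is a single edge. Chen, Atamt\"urk and Oren \cite{Chen} described $\Conv(\cJ)$ for a phase interval inside $(-\pi/2,\pi/2)$; see also the cuts of Coffrin et al.\ \cite{Coffrin}. The main result of Xu, Lu, Deng and Liu \cite[Theorems 2 and 3]{Xu} describes $\Conv(\cF)$, and hence $\Conv(\cJ)$, for any interval or finite phase set by linear and second-order cone constraints. For more than two variables, the exact descriptions that we know of concern unit moduli \cite{Jarre,Sinjorgo} or real variables in a box \cite{AB,DK,Kha}.

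However, the hulls of the individual edges do not determine the hull of a graph. As Section 3 shows, they can leave a gap on a path with three nodes, even together with semidefinite constraints on $X$ and $R$. We therefore ask for which graphs the theorem of \cite{Xu} remains true, and how much further semidefinite constraints can take it.

Put $\Omega_{ij}=\{e^{\ii\theta}\mid\theta\in\cA_{ij}\}$. We call a cycle $i_1,\ldots,i_q,i_{q+1}=i_1$ \emph{flexible} if the equation $\omega_1\cdots\omega_q=1$ has infinitely many solutions with $\omega_k\in\Omega_{i_ki_{k+1}}$. For example, no cycle is flexible when the phase sets are finite. Our contributions are as follows.
\begin{itemize}
\item We give a second-order cone description of $\Conv(\cF)$ for a star with any number of edges and with arbitrary data. If $l_i<u_i$ for all $i$, then such a description exists \emph{if and only if} every component of $G$ is a star (Theorems \ref{thm:main} and \ref{thm:soc}).
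\item We give a semidefinite description of $\Conv(\cF)$ for trees on five nodes, and for graphs on at most four nodes without a flexible chordless cycle (Theorem \ref{thm:main}). For zero lower bounds, and for strictly feasible phase intervals of length at most $\pi$, we prove that a flexible chordless cycle rules out every semidefinite description, provided that no modulus is fixed. In these two settings this decides the question for all instances with $n\le4$, and reduces it for larger $n$ to a question about the moduli alone (Corollary \ref{cor}).
\end{itemize}

Section 2 derives the new descriptions, and Section 3 compares them with earlier ones. Section 4 proves the converse results. Section 5 lists the cases that remain open.

We use the following notation. A star is a tree with a node adjacent to all other nodes. A convex set is \emph{SOCr} (resp.\ \emph{SDr}) if it is a projection of a set defined by finitely many linear and second-order cone (resp.\ semidefinite) constraints. Both classes are closed under affine images, products, intersections, sums and convex hulls of finite unions. These operations do not increase the order of the semidefinite blocks, if that order is at least two \cite[Section 1]{Sch}. If some affine functions are nonnegative on a set $S$, and $S'$ is their common zero set in $S$, then $\Conv(S')$ is an affine section of $\Conv(S)$. We call the passage from $S$ to $S'$ \emph{restricting to a face}. It preserves both kinds of representability of the hull.

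We assume throughout that some $z\in\mathbb{C}^n$ with unit-modulus entries satisfies all phase constraints. The projection of $\cF$ onto $R$ is then
\[
\cH=\{\phi(r)\mid l\le r\le u\},\qquad \phi(r)=\big((r_i^2)_{i\in V},\,(r_ir_j)_{\{i,j\}\in\cE}\big).
\]

\section{New convex hull descriptions}

We first express $\Conv(\cF)$ in terms of $\Conv(\cH)$, and then describe $\Conv(\cH)$ recursively.

As in \cite[Propositions 1 and 2]{Xu}, the set $\Conv(\Omega_{ij})$ is the unit disc with one cap removed for each maximal open arc $(\alpha,\beta)$ that misses $\Omega_{ij}$. For $R_{ij}\ge0$, the constraint $X_{ij}\in R_{ij}\Conv(\Omega_{ij})$ therefore reads
\begin{equation}\label{eq:phase}
|X_{ij}|\le R_{ij},\qquad \re\big(e^{-\ii(\alpha+\beta)/2}X_{ij}\big)\le\cos\Big(\frac{\beta-\alpha}{2}\Big)R_{ij}\quad\text{for all such arcs}.
\end{equation}

For $U\subseteq V$, let $\mathcal{C}(U)$ be the set of edges that lie on a cycle of the induced graph $G[U]$. A \emph{pattern} is a pair $(U,\omega)$ with two properties. The set $U$ contains every node with $l_i>0$, and $\omega_{ij}=z_i\bar z_j\in\Omega_{ij}$ for $\{i,j\}\in\mathcal{C}(U)$, where $z$ is some vector with unit-modulus entries. For each pattern, define
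\begin{equation}\label{eq:K}
\cK(U,\omega)=\left\{(R,X)\,\left|\,
\begin{array}{ll}
R\in\Conv(\cH),~R_{ii}=0,& i\notin U\\
X_{ij}=\omega_{ij}R_{ij},& \{i,j\}\in\mathcal{C}(U)\\
(R_{ij},X_{ij})\text{ satisfies \eqref{eq:phase}},& \{i,j\}\in\cE\setminus\mathcal{C}(U)
\end{array}\right.\right\}.
\end{equation}
The next proposition extends the product construction in the proof of \cite[Theorem 2]{Xu}.

\begin{proposition}\label{prop:phase}
The set $\Conv(\cF)$ is the convex hull of the union of the sets $\cK(U,\omega)$. If no chordless cycle is flexible, then there are only finitely many patterns. If $G$ is a forest, then $\Conv(\cF)=\cK(V,\emptyset)$.
\end{proposition}

\begin{proof}
The point of $\cF$ given by $x$ lies in $\cK(U,\omega)$, where $U$ is the support of $x$ and $z_i=x_i/|x_i|$ on $U$.

Conversely, let $(R,X)\in\cK(U,\omega)$. Then $R$ is the mean of $\phi(r)$ for a random vector $r\in[l,u]$ that takes finitely many values and vanishes outside $U$. For each bridge $\{i,j\}$ of $G[U]$, choose a random $\zeta_{ij}\in\Omega_{ij}$, independent of $r$ and with finitely many values, such that $X_{ij}=R_{ij}\,\mathbb{E}\zeta_{ij}$. Start from a vector $z$ that defines $\omega$. Rotating all entries on one side of a bridge changes $z_i\bar z_j$ on that bridge and on no other edge of $G[U]$. We can therefore arrange that $z_i\bar z_j=\zeta_{ij}$ on every bridge. The random vector $x_i=r_iz_i$ satisfies the modulus and phase constraints, and by independence its lift has mean $(R,X)$. This proves the first claim.

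A shortest cycle of $G[U]$ through an edge of $\mathcal{C}(U)$ is chordless in $G$. If it is not flexible, then $\omega$ has only finitely many possible values on that edge. Finally, in a forest all sets $\mathcal{C}(U)$ are empty and $\cK(U,\emptyset)\subseteq\cK(V,\emptyset)$.
\end{proof}

It remains to describe $\Conv(\cH)$. Call a node $i$ \emph{free} if $l_i<u_i$, and let $F\neq\emptyset$ be the set of free nodes. Define
\[
\cD=\Conv\big(\{\phi(r)\mid l\le r\le u,~r_i\in\{l_i,u_i\}\text{ for some }i\in F\}\big).
\]
This is the convex hull of the union of $2|F|$ sets of the form $\Conv(\cH)$, each with one free node fewer.

Suppose that $G[F]$ is a tree with a root $\rho$, and that no node of $F\setminus\{\rho\}$ has a neighbor outside $F$. Write $i^-$ for the parent of $i$. Then $\phi(r)=\Phi(v,w)$, where
\[
v_i=r_i^2\quad(i\in F),\qquad w_i=r_ir_{i^-}\quad(i\in F\setminus\{\rho\}),\qquad w_\rho=r_\rho,
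\]
and $\Phi$ is affine. Explicitly, $R_{ii}=v_i$, $R_{ii^-}=w_i$, $R_{\rho j}=u_jw_\rho$ for the neighbors $j\notin F$ of $\rho$, and all other coordinates are constant. Let $h_i=\partial\Phi/\partial w_i$, which is a constant vector. With the convention $v_{\rho^-}=1$, define the SOCr set
\[
\mathcal{S}=\{\Phi(v,w)\mid l_i^2\le v_i\le u_i^2,~w_i^2\le v_iv_{i^-},~i\in F\}.
\]

\begin{proposition}\label{prop:rec}
Under the above assumption on $F$, we have
\begin{equation}\label{eq:rec}
\Conv(\cH)=\mathcal{S}\cap\bigcap_{i\in F}(\cD+\mathbb{R}_+h_i).
\end{equation}
\end{proposition}

\begin{proof}
Let $l\le r\le u$ and $i\in F$. Clearly $\phi(r)\in\mathcal{S}$. To show that $\phi(r)\in\cD+\mathbb{R}_+h_i$, we may assume $l_k<r_k<u_k$ for all $k\in F$. Let $F_i$ consist of $i$ and its descendants, and let $r^\lambda$ be obtained from $r$ by multiplying the entries in $F_i$ by $\lambda$. Put
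\[
\lambda_-=\max_{k\in F_i}\,l_k/r_k<1<\lambda_+=\min_{k\in F_i}\,u_k/r_k.
\]
Then $\phi(r^{\lambda_\pm})\in\cD$. Choose a random $\lambda\in\{\lambda_-,\lambda_+\}$ with $\mathbb{E}\lambda^2=1$, so that $\mathbb{E}\lambda\le1$. The coordinate $w_i$ is proportional to $\lambda$. Every other coordinate of $(v,w)$ is constant or proportional to $\lambda^2$. Hence
\[
\phi(r)=\mathbb{E}\,\phi(r^\lambda)+(1-\mathbb{E}\lambda)\,w_i\,h_i\in\cD+\mathbb{R}_+h_i.
\]
Since the right-hand side of \eqref{eq:rec} is convex, it contains $\Conv(\cH)$.

Conversely, let $R$ belong to the right-hand side. As $\cH$ is compact, it suffices to show that $c(R)\ge\min_{\cH}c$ for every linear function $c$. If $c(h_i)\ge0$ for some $i$, this follows from $R\in\cD+\mathbb{R}_+h_i$ and $\cD\subseteq\Conv(\cH)$. Otherwise $c(h_i)<0$ for all $i$. Write $R=\Phi(v,w)$ as in the definition of $\mathcal{S}$, and put $r_i=\sqrt{v_i}$ for $i\in F$ and $r_i=u_i$ for $i\notin F$. Then $\phi(r)\in\cH$ and
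\[
c(R)-c(\phi(r))=\sum_{i\in F}c(h_i)\big(w_i-\sqrt{v_iv_{i^-}}\big)\ge0.\qedhere
\]
\end{proof}

For graphs other than stars we also need a result of Anstreicher and Burer, which they obtain by triangulating the box.

\begin{theorem}[\cite{AB}]\label{thm:AB}
For a box $B\subset\mathbb{R}^k$ with $k\le3$, the set $\Conv(\{(y,yy^T)\mid y\in B\})$ is SDr with blocks of order $k+1$.
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the modulus bounds and the phase sets be arbitrary.
\begin{itemize}
\item[(a)] If every component of $G$ is a star, then $\Conv(\cF)$ and $\Conv(\cJ)$ are SOCr.
\item[(b)] Suppose that no chordless cycle is flexible, and that every component of $G$ is a star, a tree on five nodes, or a graph on at most four nodes. Then $\Conv(\cF)$ and $\Conv(\cJ)$ are SDr with blocks of order at most four.
\end{itemize}
\end{theorem}

\begin{proof}
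By Proposition \ref{prop:phase}, it suffices to prove the claims for $\Conv(\cH)$. We use induction on $|F|$, for all bounds simultaneously. If $F=\emptyset$, then $\cH$ is a point.

No coordinate of $\phi$ involves two components of $G[F]$. If $G[F]$ is disconnected, then $\Conv(\cH)$ is therefore an affine image of a product of hulls with fewer free nodes. So let $G[F]$ be connected, and let $G'$ be the component of $G$ that contains it. By induction, $\cD$ has a representation of the required kind.

If $G'$ is a star, then $F$ is a single leaf or contains the center. Proposition \ref{prop:rec} applies with this leaf or the center as the root. This proves (a), and the case of a star in (b).

Three cases remain. If $|F|\le3$, we use Theorem \ref{thm:AB}. If $F$ contains all nodes of $G'$, we scale all entries in $F$ by a random $\lambda$ as in the proof of Proposition \ref{prop:rec}. Every coordinate of $\phi$ is then constant or proportional to $\lambda^2$, so $\Conv(\cH)=\cD$. Otherwise $G'$ is a tree on five nodes and $|F|=4$. The fifth node has only one neighbor in the connected set $F$, and Proposition \ref{prop:rec} applies with this neighbor as the root.
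\end{proof}

The proof is constructive. For a star, the description consists of \eqref{eq:phase} on each edge together with the recursion \eqref{eq:rec}. A step with $k$ free nodes uses $2k^2$ hulls with $k-1$ free nodes, so the modulus part has size $2^{O(n\log n)}$. The phase sets contribute only one linear inequality per missing arc and one cone per edge. In a network of bounded degree, the hulls of the stars at all nodes can thus be imposed with a number of constraints that is linear in the size of the data.

\section{Comparisons with existing results}

\subsection{Comparison with the relaxations in \cite{Chen,Xu}}

For $n=2$, the set $\cK(V,\emptyset)$ is the description given in \cite{Xu}. The strongest relaxation in that paper, called (ECSDP), imposes this description on every edge and requires positive semidefinite completions of $R$ and $X$, where $X_{ii}=R_{ii}$. It is at least as tight as the relaxation in \cite{Chen}. The following instance shows that Theorem \ref{thm:main} is strictly stronger.

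Let $\cE=\{\{1,2\},\{1,3\}\}$, $l_i=1$, $u_i=4$ and $\cA_{12}=\cA_{13}=[-\pi/6,\pi/6]$. We minimize
\[
\tfrac{2}{\sqrt3}\re X_{13}-\re X_{12}-\tfrac45R_{33}.
\]
With $r_i=|x_i|$, the objective is at least
\[
r_1(r_3-4)-\tfrac45r_3^2\ \ge\ 4(r_3-4)-\tfrac45r_3^2\ \ge\ -\tfrac{64}5
\]
on $\cF$, and equality holds at $x=(4,4,4e^{-\ii\pi/6})$. Our description therefore gives the exact value $-64/5$. Now consider the point
\[
R_{11}=4,\quad R_{22}=R_{33}=16,\quad R_{12}=X_{12}=8,\quad R_{13}=\tfrac{32}5,\quad X_{13}=\tfrac{32}5e^{\ii\pi/6}.
\]
On the first edge it comes from the moduli $(2,4)$. On the second edge it mixes the moduli $(1,4)$ and $(4,4)$ with weights $4/5$ and $1/5$. Setting $R_{23}=2R_{13}$ and $X_{23}=2X_{13}$ makes the second row of each matrix twice the first, so both matrices are positive semidefinite. Hence this point is feasible for (ECSDP). Its value is $-72/5$.

\subsection{Comparison with the convex hulls in \cite{AB,DK,Kha}}

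The set $\cH$ is related to the lifted sets of box-constrained quadratic programming, which also contain all linear terms. Dey and Khajavirad \cite{DK} obtain SOCr hulls when the variables with a convex square term are pairwise nonadjacent. Khajavirad \cite{Kha} uses Theorem \ref{thm:AB} to obtain SDr hulls when these variables induce components with at most three nodes. Neither result covers a large star in which every variable has a square term.

Proposition \ref{prop:rec} covers this case because only the root can acquire a linear term when moduli are fixed. Its proof combines the rescaling of subtrees with two known ideas. One is recursion over the faces of a polytope, as used by Santana and Dey \cite{SD}. The other is the exactness of the second-order cone relaxation for nonpositive off-diagonal coefficients, due to Kim and Kojima \cite{KK}.

\section{Further discussions on the limits of exact descriptions}

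This section shows that the class of graphs in Theorem \ref{thm:main}(a) cannot be enlarged, and that the condition on cycles in Theorem \ref{thm:main}(b) is necessary in two standard settings.

\subsection{Second-order cone descriptions}

We use the following case of a criterion of Averkov, which extends an argument of Fawzi \cite{Faw}. The formulation is that of \cite[Theorem 2.13]{Sch}.

\begin{theorem}[\cite{Ave}]\label{thm:Ave}
Let $K$ be a closed convex semialgebraic set. Suppose that $K$ has arbitrarily large finite subsets $S$ with the following property: for any two points of $S$, some affine function is nonnegative on $K$ and vanishes on $S$ at exactly these two points. Then $K$ is not SOCr.
\end{theorem}

\begin{theorem}\label{thm:soc}
Let $l_i<u_i$ for all $i$. Then $\Conv(\cF)$ is SOCr if and only if every component of $G$ is a star.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}(a). A component that is not a star has an edge $\{i,j\}$ whose ends both have a neighbor outside $\{i,j\}$. Restrict $\cH$ to the face where $R_{kk}=u_k^2$ for all $k\ne i,j$. On this face, $r_i$ and $r_j$ are linear functions of $R$. If $\Conv(\cF)$ were SOCr, then so would be
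\[
K=\Conv(\{(y,yy^T)\mid y\in[l_i,u_i]\times[l_j,u_j]\}).
\]
Take any number of points of the rectangle, no three of them collinear. The square of the equation of the line through two of them is an affine function on $K$ as in Theorem \ref{thm:Ave}. Hence $K$ is not SOCr.
\end{proof}

When all phase sets are $\{0\}$, the set $\cJ$ is a copy of $\cH$. So these are also the only graphs for which $\Conv(\cJ)$ is SOCr for all data.

\subsection{A criterion for semidefinite descriptions}

To rule out semidefinite descriptions, we use the method of Bodirsky, Kummer and Thom \cite{BKT}. Let $\mathbb{K}\supseteq\mathbb{R}$ be a real closed field, and let $\mathbb{K}[\mathbb{Q}^k]$ be the ring of finite sums $\sum_\alpha c_\alpha y^\alpha$ with exponents $\alpha\in\mathbb{Q}^k$. We need the standard fact that, if $p=\sum_jg_j^2$ in this ring, then the exponents of each $g_j$ lie in one half of the Newton polytope of $p$.

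Fix a translation-invariant total order on $\mathbb{Q}^k$. The Hahn series $\sum_\alpha c_\alpha\eps^\alpha$ with well-ordered support form a real closed field $\mathbb{K}[[\eps^{\mathbb{Q}^k}]]$. We write $o(1)$ for a series with only positive exponents. Such a series is smaller in absolute value than every positive element of the coefficient field. For a semialgebraic set $S$ and a real closed field $\mathbb{H}\supseteq\mathbb{R}$, the set defined over $\mathbb{H}$ by the same formula is denoted by $S(\mathbb{H})$. By Tarski's principle, first-order statements about $S$ also hold for $S(\mathbb{H})$. Over $\mathbb{H}$, the symbol $(\cos\theta,\sin\theta)$ simply denotes a point of the unit circle.

The next statement combines Lemma 2.3, Theorem 2.13 and Theorem 3.7 of \cite{BKT}, as in the proof of Proposition 3.11 there.

\begin{theorem}[\cite{BKT}]\label{thm:BKT}
Suppose that $p\in\mathbb{K}[\mathbb{Q}^k]$ is not a sum of squares in this ring. Then there are a real closed field $\mathbb{K}'\supseteq\mathbb{K}$ and a $\mathbb{K}'$-linear map $T:\mathbb{K}'[\mathbb{Q}^k]\to\mathbb{K}'$ with $T(1)=1$ and $T(p)<0$ that have the following property. On $\mathbb{H}=\mathbb{K}'[[\eps^{\mathbb{Q}^k}]]$, the map
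\[
L\Big(\sum_\alpha c_\alpha\eps^\alpha\Big)=\sum_\alpha c_\alpha T(y^\alpha)\eps^\alpha,
\]
applied to each coordinate, sends $K(\mathbb{H})$ into itself for every SDr set $K$.
\end{theorem}

Our sets are only approximately monomial, so we need a version that allows errors of higher order.

\begin{lemma}\label{lem:crit}
Let $p=p_0+\sum_{\alpha\in\Lambda}p_\alpha y^\alpha$ and $\mathbb{H}$ be as in Theorem \ref{thm:BKT}, and let $S\subseteq\mathbb{R}^\Lambda$ be semialgebraic. Suppose that
\begin{itemize}
\item[(i)] some $Z\in S(\mathbb{H})$ satisfies $Z_\alpha=\eps^\alpha(1+o(1))$ for all $\alpha\in\Lambda$;
\item[(ii)] there are $\tilde p_\alpha=p_\alpha+o(1)$ such that $p_0+\sum_{\alpha\in\Lambda}\tilde p_\alpha\eps^{-\alpha}Y_\alpha\ge0$ for all $Y\in S(\mathbb{H})$.
\end{itemize}
Then $K=\Conv(S)$ is not SDr.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem and Tarski's principle, every point of $K(\mathbb{H})$ is a convex combination of points of $S(\mathbb{H})$. So the inequality in (ii) holds on $K(\mathbb{H})$. If $K$ were SDr, it would hold at $Y=L(Z)$. But $L(Z_\alpha)=\eps^\alpha(T(y^\alpha)+o(1))$, so its left-hand side at this point is $T(p)+o(1)<0$.
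\end{proof}

\subsection{Zero lower bounds}

Zero lower bounds occur under peak power constraints, as in the waveform design problem of \cite{Xu}. Let $\mathbb{K}$ contain an element $\kappa$ that exceeds every real number, and define
\[
p(y)=\kappa(1-y_1-y_2)^2+y_1y_3^2+y_2(y_3-1)^2-(1-\kappa^{-1})y_1y_2.
\]

\begin{lemma}\label{lem:p}
Over every real closed extension of $\mathbb{K}$, we have $p(y)\ge0$ whenever $y_1,y_2\ge0$. Moreover, $p$ is not a sum of squares in $\mathbb{K}[\mathbb{Q}^3]$.
\end{lemma}

\begin{proof}
For the first claim we may assume $y_1+y_2>0$. Put $h=1-y_1-y_2$ and $\mu=y_1y_2/(y_1+y_2)$. Then $y_1y_3^2+y_2(y_3-1)^2\ge\mu$, $\mu-y_1y_2=\mu h$ and $\mu^2\le y_1y_2$. Hence
\[
p(y)\ge\kappa h^2+\mu h+\mu^2/\kappa\ge0.
\]

Suppose that $p=\sum_jg_j^2$. Every exponent $\alpha$ of $g_j$ satisfies $\alpha\ge0$, $\alpha_3\le1$ and $\alpha_1+\alpha_2+\alpha_3/2\le1$. Its total degree is therefore at most $3/2$, with equality only if $\alpha_3=1$. Let $d$ be an even common denominator of the exponents, and put
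\[
f_j(a,b)=g_j(a^d,b^d,b^d).
\]
For a polynomial $f$ of degree at most $3d/2$, let $\hat f$ be its homogeneous part of degree $3d/2$. Each $\hat f_j$ is divisible by $b^d$. Since the cubic part of $p$ is $(y_1+y_2)y_3^2$, we have
\begin{equation}\label{eq:top}
\sum_j\hat f_j(1,1)^2=2.
\end{equation}
On the real arc $\Gamma=\{(a,b)\in\mathbb{R}_+^2\mid a^d+b^d=1\}$, direct substitution gives
\begin{equation}\label{eq:arc}
\sum_jf_j(a,b)^2=a^db^d/\kappa\le1/\kappa.
\end{equation}

Let $W$ be the space of real polynomials $f$ of degree at most $3d/2$ for which $b^d$ divides $\hat f$. If $f\in W$ vanishes on $\Gamma$, then the irreducible polynomial $a^d+b^d-1$ divides $f$. So $(a^d+b^d)b^d$ divides $\hat f$, and $\hat f=0$ because $2d>3d/2$. As $W$ has finite dimension, the functional $f\mapsto\hat f(1,1)$ on $W$ is thus a real linear combination of evaluations at finitely many points of $\Gamma$.

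This identity extends to the $\mathbb{K}$-linear span of $W$, which contains each $f_j$. By \eqref{eq:arc}, each $|\hat f_j(1,1)|$ is then smaller than every positive real number. This contradicts \eqref{eq:top}.
\end{proof}

\begin{lemma}\label{lem:model}
Let $S$ be a semialgebraic set of points of the form
\[
(r_1,\,r_2,\,r_1^2,\,r_1r_2,\,r_2^2,\,r_1e^{\ii\theta},\,r_2e^{\ii\theta}),\qquad r_1,r_2\ge0.
\]
Suppose that, for some $\delta>0$, it contains all such points with $r_1,r_2,\theta\in[0,\delta]$. Then $\Conv(S)$ is not SDr.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:crit} to $p$ and a linear image of $S$, using an order with $\eps_1,\eps_2,\eps_3=o(1)$. To each monomial of $p$ in $y_1,y_2$ alone, assign the same monomial in $r_1,r_2$. To $y_ky_3^2$ assign $2r_k(1-\cos\theta)$, and to $y_2y_3$ assign $r_2\sin\theta$.

The point with $r_1=\eps_1$, $r_2=\eps_2$, $\sin\theta=\eps_3$ and $\cos\theta>0$ gives (i). The coefficients of $y_1y_3^2$ and $y_2y_3^2$ are positive, and $2(1-\cos\theta)\ge\sin^2\theta$. With $\tilde p_\alpha=p_\alpha$, the expression in (ii) is therefore at least $p(r_1/\eps_1,r_2/\eps_2,\sin\theta/\eps_3)\ge0$.
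\end{proof}

\begin{theorem}\label{thm:zero}
Let $l_i=0<u_i$ for all $i$.
\begin{itemize}
\item[(a)] If $G$ has a flexible chordless cycle, then $\Conv(\cF)$ is not SDr.
\item[(b)] If $G$ is the complete graph on four nodes, all $u_i=1$, and all $\cA_{ij}=[-\gamma,\gamma]$ with $0<\gamma<\pi/2$, then even $\Conv(\cJ)$ is not SDr.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Orient the cycle. Since it is flexible, we can choose one interval of the phase set of each edge, and two distinct vectors $\vartheta,\vartheta'$ in the product of these intervals whose entries sum to the same multiple of $2\pi$. There are edges $e,f$ with $\vartheta'_e>\vartheta_e$ and $\vartheta'_f<\vartheta_f$. After multiplying the variables by constants of modulus one, we may assume $\vartheta=0$. Then all phase sets on the cycle contain $0$, and $[0,\delta]\subseteq\cA_e$ and $[-\delta,0]\subseteq\cA_f$ for some $\delta>0$.

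Deleting $e$ and $f$ splits the cycle into two paths, one of which has at least two nodes. Split that path into two nonempty subpaths $V_1,V_2$, and call the other path $V_3$. Any two of these three paths are joined by an edge of the cycle. After a common scaling, the smallest upper bound on $V_3$ is $u_t=1$. Restrict $\cF$ to the face on which the following nonnegative affine functions vanish:
\begin{itemize}
\item $R_{ii}$ for the nodes off the cycle, and $1-R_{tt}$;
\item $|x_i-x_j|^2=R_{ii}+R_{jj}-2\re X_{ij}$ for the edges inside each $V_k$;
\item $R_{ij}-\re X_{ij}$ for the edge between $V_1$ and $V_2$.
\end{itemize}
Up to a common phase, $x$ then equals $r_1e^{\ii\theta}$ on $V_1$, $r_2e^{\ii\theta}$ on $V_2$, $1$ on $V_3$, and $0$ elsewhere. The cycle has no chord, so only its own phase constraints matter. Hence all small $r_1,r_2\ge0$ occur together with all small $\theta$ of one sign. After conjugation if necessary, a projection of this face satisfies the assumptions of Lemma \ref{lem:model}.

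(b) The inequalities $\im(e^{-\ii\gamma}X_{k4})\le0$ for $k=1,2$, and $R_{kk}\le1$ for $k=3,4$, are valid on $\cJ$. On the face where all four are tight, we have
\[
x=(r_1e^{\ii\gamma},\,r_2e^{\ii\gamma},\,e^{\ii(\gamma-\theta)},\,1)
\]
up to a common phase, and all $r_1,r_2\in[0,1]$ and $\theta\in[0,\gamma]$ occur. For $k=1,2$ we have $e^{-\ii\gamma}X_{k4}=r_k$, $R_{kk}=r_k^2$ and $X_{k3}=r_ke^{\ii\theta}$. Also $X_{12}=r_1r_2$. So Lemma \ref{lem:model} applies.
\end{proof}

\subsection{Interval phase constraints}

In power flow problems the lower bounds are positive, so the preceding proof does not apply. We use instead the polynomial
\[
q(y)=(1+y_1-y_2)^2+(1-y_3+y_4)^2+2y_2y_3-1.
\]
Its homogenization is a known copositive form whose graph is the fan on five nodes; see \cite{SM}. The restriction argument below follows the one for the Horn form in \cite[Example 3.4]{BKT}.

\begin{lemma}\label{lem:q}
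The polynomial $q$ is nonnegative for $y\ge0$, and it is not a sum of squares in $\mathbb{R}[\mathbb{Q}^4]$.
\end{lemma}

\begin{proof}
Put $t_k=\min\{y_k,1\}$. For $y\ge0$ we have
\[
q(y)\ge(1-t_2)^2+(1-t_3)^2+2t_2t_3-1=(1-t_2-t_3)^2.
\]

Suppose that $q=\|g\|^2$ for a vector $g$ with entries in $\mathbb{R}[\mathbb{Q}^4]$. The exponents of $g$ are nonnegative and have total degree at most one. Let $d$ be a common denominator. The entries of $g(a^d,b^d,0,0)$ are polynomials of degree at most $d$ that vanish on an arc of the irreducible curve $1+a^d-b^d=0$. With $c=g(0)$, it follows that $g(y_1,y_2,0,0)=(1+y_1-y_2)c$. In the same way, $g(0,0,y_3,y_4)=(1-y_3+y_4)c$.

Let $\hat g(y_1,y_2,y_4)$ be the part of $g$ of total degree one, evaluated at $y_3=0$. Then
\[
\hat g=(y_1-y_2+y_4)c+\sum_{0<\beta<1}y_4^\beta P_\beta(y_1,y_2),\qquad\|\hat g\|^2=(y_1-y_2)^2+y_4^2,
\]
where the sum is finite and each $P_\beta$ is smooth near $(1,1)$. Since $\|\hat g(1,1,s)\|=s$ for all $s>0$, every $P_\beta(1,1)$ is zero. Hence $\hat g(1,1+s,s)/s\to0$ as $s\downarrow0$. This contradicts $\|\hat g(1,1+s,s)\|^2=2s^2$.
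\end{proof}

\begin{theorem}\label{thm:int}
Let $l_i<u_i$ for all $i$. Suppose that each $\cA_{ij}$ is an interval of length at most $\pi$, and that some $\theta\in\mathbb{R}^n$ has $\theta_i-\theta_j$ in the interior of $\cA_{ij}$ for every edge. If $G$ contains a cycle, then $\Conv(\cF)$ is not SDr.
\end{theorem}

\begin{proof}
We first reduce the problem to a triangle. Since $\cF$ is a product over the components of $G$, we may assume that $G$ is connected. Then
\[
P=\{\theta\in\mathbb{R}^n/\mathbb{R}\mathbf{1}\mid\theta_i-\theta_j\in\cA_{ij},~\{i,j\}\in\cE\}
\]
is a polytope of dimension $n-1$, where membership in $\cA_{ij}$ is now meant in $\mathbb{R}$. We claim that $P$ has a two-dimensional face obtained by fixing the differences along a spanning forest with three trees, any two of which are adjacent in $G$.

For $n=3$ we take $P$ itself. Let $n\ge4$. As $P$ is bounded, the edges that define its facets contain a spanning tree. This tree and one further edge of $G$ contain exactly one cycle. Choose a tree edge off this cycle if there is one, and any tree edge otherwise. Contracting it leaves a cycle of length at least three. A facet defined by this edge is a full-dimensional polytope of the same form for the contracted graph, where parallel edges are merged by intersecting their shifted intervals. The claim follows by induction.

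Let $\theta^*$ be a vertex of this two-dimensional face. Each of the two sides at $\theta^*$ is defined by an edge between two of the trees. The sides are not parallel, so we can label the trees $V_0,V_1,V_2$ such that these edges join $V_0$ to $V_1$ and $V_0$ to $V_2$. Replacing $x_i$ by $x_ie^{-\ii\theta_i^*}/u_i$, we may assume $\theta^*=0$ and $u_i=1$. The intervals of the two edges now have $0$ as an endpoint.

Restrict $\cF$ to the face where $|x_i-x_j|^2=0$ along the forest and $R_{ii}=1$ on $V_0$. Up to a common phase, and after conjugation if necessary, the values of $x$ on $V_0,V_1,V_2$ are
\[
1,\qquad\xi_1=r_1e^{\ii\theta_1},\qquad\xi_2=r_2e^{\ii\sigma\theta_2},
\]
where $\sigma=\pm1$ is fixed, $r_k\in[0,1]$ and $\theta_k\in[0,\pi]$. Moreover, all sufficiently small nonnegative values of $1-r_1,1-r_2,\theta_1,\theta_2$ occur.

We now apply Lemma \ref{lem:crit} to $q$ and an affine image of this face. For $k=1,2$, put
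\[
a_k=1-r_k,\qquad s_k=r_k\sin\theta_k,\qquad c_k=r_k(1-\cos\theta_k),\qquad N_k=\sqrt{2c_k}.
\]
These quantities are nonnegative, and $a_k\le1$, $c_k\le2$ and $s_k^2+c_k^2=2r_kc_k\le N_k^2$. With $\Pi=(1-\xi_1)(1-\bar\xi_2)=(a_1+c_1-\ii s_1)(a_2+c_2+\ii\sigma s_2)$, define
\begin{align*}
A&=\sigma(\re\Pi-a_1a_2)=s_1s_2+\sigma(a_1c_2+a_2c_1+c_1c_2),\\
B&=-\im\Pi=a_2s_1+s_1c_2-\sigma s_2(a_1+c_1).
\end{align*}
Then
\begin{equation}\label{eq:err}
|A-s_1s_2|\le a_1N_2+2N_1^2,\qquad|B-a_2s_1|\le a_1N_2+2N_1N_2.
\end{equation}
To the monomials of $q$ we assign the following quantities, each of which is an affine function of $(R,X)$ on the face:
\[
\begin{array}{ccccccccccc}
y_1&y_2&y_1^2&y_1y_2&y_2^2&y_3&y_4&y_3^2&y_4^2&y_3y_4&y_2y_3\\\hline
a_1&a_2&a_1^2&a_1a_2&a_2^2&s_1&s_2&2c_1&2c_2&A&B
\end{array}
\]
Choose a lexicographic order for which $\eps_1/\eps_3$, $\eps_3/\eps_4$, $\eps_4/\eps_2$ and $\eps_2$ are all $o(1)$. Put
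\[
D=\frac{a_1^2}{\eps_1^2}+\frac{N_1^2}{\eps_3^2}+\frac{N_2^2}{\eps_4^2},\qquad\eta=\frac{\eps_1}{\eps_3}+\frac{2\eps_3}{\eps_4}+\frac{2\eps_4}{\eps_2}=o(1).
\]
By \eqref{eq:err}, every point of the face over $\mathbb{H}$ satisfies
\begin{equation}\label{eq:err2}
|A-s_1s_2|\le\eps_3\eps_4\,\eta D,\qquad|B-a_2s_1|\le\eps_2\eps_3\,\eta D.
\end{equation}

At the point with $(a_1,a_2,s_1,s_2)=(\eps_1,\eps_2,\eps_3,\eps_4)$ and $\cos\theta_k>0$, we have $2c_k=s_k^2(1+o(1))$ and $D=3+o(1)$. Together with \eqref{eq:err2}, this gives (i). For (ii), increase the coefficients of $y_1^2$, $y_3^2$ and $y_4^2$ by $4\eta$. This adds $4\eta D$ to the expression in (ii). The coefficients of $y_2y_3$ and $y_3y_4$ are $\pm2$, and $2c_k\ge s_k^2$. By \eqref{eq:err2}, the expression is therefore at least
\[
q(a_1/\eps_1,\,a_2/\eps_2,\,s_1/\eps_3,\,s_2/\eps_4)\ge0.\qedhere
\]
\end{proof}

Combining the results of Sections 2 and 4 gives the following characterization.

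\begin{corollary}\label{cor}
Suppose that $l_i=0<u_i$ for all $i$, or that the bounds and phase sets are as in Theorem \ref{thm:int}. Then $\Conv(\cF)$ is SDr if and only if no chordless cycle is flexible and $\Conv(\cH)$ is SDr. If every component of $G$ has at most four nodes, then the condition on $\Conv(\cH)$ always holds.
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:phase}. Necessity follows from Theorems \ref{thm:zero}(a) and \ref{thm:int}, together with the fact that $\cH$ is a projection of $\cF$. The last claim was shown in the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{remark}\label{rem}
The restriction on the components in Theorem \ref{thm:main}(b) cannot simply be dropped. Let $l_i<u_i$ for all $i$, and let $1,2,3,4$ be a path in $G$ each of whose nodes has a neighbor off the path. Restrict $\cH$ to the face where all other moduli are at their upper bounds. Every monomial of $q$ in the variables $y_k=r_k-l_k$ is then an affine function of $R$. By Lemmas \ref{lem:crit} and \ref{lem:q}, $\Conv(\cH)$ is not SDr. This applies to the complete graph on five nodes and to a tree on eight nodes, whatever the phase sets are.
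\end{remark}

\section{Conclusions}

We have extended the convex hull theorem of \cite{Xu} from an edge to stars of any size. When no modulus is fixed, no other connected graph admits a second-order cone description. Semidefinite constraints also cover all trees on five nodes and all graphs on four nodes without a flexible chordless cycle. For zero lower bounds and for strictly feasible phase intervals of length at most $\pi$, the condition on cycles is necessary. These results are theoretical, and we have not tested the new descriptions numerically.

Two questions remain open. First, we have not determined all graphs for which $\Conv(\cH)$ is SDr. For example, the path on six nodes is covered neither by Theorem \ref{thm:main} nor by Remark \ref{rem}. Second, our negative results on cycles cover only the two settings above, and for triangles they use the variables $R_{ij}$. The projected hull $\Conv(\cJ)$ can fail to be SDr for $n=4$ by Theorem \ref{thm:zero}(b), but we do not know whether it is always SDr for $n=3$.

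\begin{thebibliography}{99}
\bibitem{AB} Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. 124, 33--43 (2010)
\bibitem{Ave} Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. 3, 128--151 (2019)
\bibitem{BKT} Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. J. Eur. Math. Soc.; statement numbers refer to arXiv:2206.06312
\bibitem{Chen} Chen, C., Atamt\"urk, A., Oren, S.S.: A spatial branch-and-cut method for nonconvex QCQP with bounded complex variables. Math. Program. 165, 549--577 (2017)
\bibitem{Coffrin} Coffrin, C., Hijazi, H., Van Hentenryck, P.: Strengthening the SDP relaxation of AC power flows with convex envelopes, bound tightening, and lifted nonlinear cuts. arXiv:1512.04644 (2015)
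\bibitem{DK} Dey, S.S., Khajavirad, A.: A second-order cone representable class of nonconvex quadratic programs. arXiv:2508.18435 (2025)
\bibitem{Faw} Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. 175, 109--118 (2019)
\bibitem{Jarre} Jarre, F., Lieder, F., Liu, Y.-F., Lu, C.: Set-completely-positive representations and cuts for the max-cut polytope and the unit modulus lifting. J. Global Optim. 76, 913--932 (2020)
\bibitem{Kha} Khajavirad, A.: Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. arXiv:2601.18545 (2026)
\bibitem{KK} Kim, S., Kojima, M.: Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. Comput. Optim. Appl. 26, 143--154 (2003)
\bibitem{SD} Santana, A., Dey, S.S.: The convex hull of a quadratic constraint over a polytope. SIAM J. Optim. 30, 2983--2997 (2020)
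\bibitem{Sch} Scheiderer, C.: Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. 5, 114--139 (2021); statement numbers refer to arXiv:2004.04196
\bibitem{SM} Shaked-Monderer, N.: SPN graphs: when copositive $=$ SPN. Linear Algebra Appl. 509, 82--113 (2016)
\bibitem{Sinjorgo} Sinjorgo, L., Sotirov, R., Anjos, M.F.: Cuts and semidefinite liftings for the complex cut polytope. Math. Program. (2024), doi:10.1007/s10107-024-02147-3
\bibitem{Xu} Xu, Y., Lu, C., Deng, Z., Liu, Y.-F.: New semidefinite relaxations for a class of complex quadratic programming problems. J. Global Optim. (2023), doi:10.1007/s10898-023-01290-z; statement numbers refer to arXiv:2305.09934
\end{thebibliography}

\end{document}
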